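# Multiclass Decisions with Unknown Utilities: Optimal Regret Audits and Optimal Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic classifier is often validated before the utilities of its users are known. Even when calibrated, it loses utility by grouping inputs whose true posteriors differ. Perez-Lebel et al. (2025) bracket this grouping regret for two classes and a given utility matrix. We treat $K$ classes and all bounded utility matrices at once, with no assumption on the distribution. If inputs can be labeled repeatedly, then for each $K\ge3$, order $\varepsilon^{-(K+2)/2}$ labels are necessary and sufficient to estimate all the regrets of a calibrated classifier within $\varepsilon$. Without calibration, no finite budget suffices. The construction behind the upper bound also shows that every distribution admits a partition into $M$ regions with regret $O(K^{3/2}M^{-2/(K-1)})$ for all utilities simultaneously. This rate in $M$ is optimal even for one known utility, and it is the square of what a fixed binning guarantees.

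## 1 Introduction

A model that sorts messages into benign, offensive and hateful may serve several moderation teams. Each team has its own actions and costs, and these change over time. Whoever validates the model would like one evaluation that tells every team how much it loses compared with the true class probabilities.

Perez-Lebel et al. (2025) split this loss into a calibration regret and a grouping regret. In the binary case they compute the first and bound the second through the grouping loss, a conditional variance. They reduce it with GLAR, which replaces predictions by local averages on a partition. They leave the multiclass case open.

Two further difficulties remain. A variance does not determine the regret, and their estimator captures only part of that variance. Also, the partition that is best for one utility can be poor for another.

**This work** We determine how many labels are needed to know the grouping regret, and how many regions are needed to remove it, when the utilities are chosen afterwards.

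- We show that estimating the regret for all utilities takes $\Theta(\varepsilon^{-(K+2)/2})$ labels for every $K\ge3$, with no logarithmic gap. An explicit nonadaptive procedure attains this order.
- We construct one partition that achieves, for all utilities at once, the optimal worst-case rate for a single utility. Consequently, any $K$ distributions can be encoded in $M$ symbols and recovered within total variation $O_K(M^{-2/(K-1)})$.
- We show that before calibration, the regret cannot be estimated uniformly over utilities from any finite label budget.

## 2 Background

### 2.1 Related work

**Repeated labels** With one label per input, the Bayes error has no distribution-free rate of estimation (Antos et al., 1999). Repeated labels reveal the law of the posterior, which has been studied in Wasserstein distance (Tian et al., 2017; Ahdritz et al., 2025). Taking $\varepsilon^{-2}$ labels per input and applying the entropy bound of Bronshtein (1976) solves our problem with about $\varepsilon^{-\max\{4,(K+3)/2\}}$ labels. For three classes this is $\varepsilon^{-4}$, against the optimal $\varepsilon^{-5/2}$.

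**Value of information** For one decision problem, Giles and Goda (2019) estimate the oracle utility at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ by antithetic multilevel Monte Carlo. Adaptive replication for one nested expectation is studied in [P1]. Our estimator uses the antithetic differences of Giles and Goda. The allocation, the analysis over all decision problems and the matching lower bound are new. The exponent $(K+2)/2$ also appears in sample bounds for multiclass omniprediction [P2], where the goal is to learn a predictor that competes with a given class.

**Partitions** For a known utility, the rate $M^{-2/(K-1)}$ follows from polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975). Kartowsky and Tal (2019) obtain it for mutual information. Konovalov and Maiorov (2010) obtain the corresponding $L^1$ widths of convex functions under Lebesgue measure. We know of no earlier partition that attains it for an arbitrary distribution and all utilities together.

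**Origin of the tools** Our construction combines the entropic barrier of Bubeck and Eldan (2015) with an optimality argument in the manner of Kiefer and Wolfowitz (1960). Cells are counted by trading primal against dual volume, as in Arya et al. (2012), using the log-Laplace change of variables of Klartag (2006).

### 2.2 Multiclass decisions: definitions and notations

**Utilities** Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$. Let $\Delta$ be the probability simplex, with vertices $e_1,\dots,e_K$, and let $f^\star(x)=\mathbb E[e_Y\mid X=x]$. A utility matrix is any $U\in[0,1]^{A\times K}$, with any finite number $A$ of actions. Its value function is
$$V_U(z)=\max_a\sum_yU_{ay}z_y .$$

**Regrets** A classifier $f:\mathcal X\to\Delta$ takes the first action $\delta(x)$ that attains $V_U(f(x))$. With $c(p)=\mathbb E[e_Y\mid f(X)=p]$, its regret and grouping regret are
$$R_U(f)=\mathbb EV_U(f^\star(X))-\mathbb EU_{\delta(X),Y},$$
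$$R^{\rm GL}_U(f)=\mathbb EV_U(f^\star(X))-\mathbb EV_U(c(f(X))).$$
Their difference is the calibration regret. They coincide when $f$ is calibrated, that is, when $c(f(X))=f(X)$.

**Audits** An audit knows $f$ and draws inputs from the law of $X$ at no cost. It may request labels for them, adaptively and repeatedly. Each request at $x$ returns a fresh draw from $f^\star(x)$. The audit then outputs an estimate $\hat R_U$ for every $U$. Its error is
$$\mathbb E\sup_U|\hat R_U-R_U(f)|.$$
Let $N_K(\varepsilon)$ be the smallest label budget with which some audit has error at most $\varepsilon$ for every distribution and every calibrated $f$. Constants $c_K,C_K>0$ depend only on $K$.

## 3 Theory: regret on all decisions at once

### 3.1 One partition serves all utilities

For a finite partition $\mathcal P$ of $\mathcal X$, let $g_{\mathcal P}(x)$ be the mean of $e_Y$ on the region containing $x$. This classifier is calibrated.

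**Theorem 3.1 (Universal partition, C).** *For every $K\ge2$, every distribution of $(X,Y)$ and every $M\ge1$, there is a partition $\mathcal P$ with at most $M$ regions, determined by the value of $f^\star$, such that*
$$\sup_UR_U(g_{\mathcal P})\le4\cdot10^5\,K^{3/2}M^{-2/(K-1)}.$$

**Tightness.** *If $f^\star(X)$ is uniform on $\Delta$, then for each $M$ there is one $U$ for which every partition into $M$ regions has regret at least $c_KM^{-2/(K-1)}$. If $M$ bins of $\Delta$ are fixed before the distribution, binning $f^\star$ can incur regret $c_KM^{-1/(K-1)}$.*

A region of width $w$ loses about $w^2$ where $V_U$ is smooth. It can lose $w$ if it straddles a decision boundary, and the boundaries are placed after the partition is chosen. However, bounded utilities have only a bounded amount of curvature to place. The proof finds one convex function that spends this curvature in the way least favorable for the distribution, and shapes the regions according to that function.

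GLAR conditions on both the region and the original score. By Jensen's inequality, GLAR on this partition satisfies the same bound, whatever the original classifier.

The theorem also says that every finite family of distributions has a small, nearly sufficient statistic.

**Corollary 3.2 (Compression of experiments, C).** *Let $P_1,\dots,P_K$ be probability measures on a standard Borel space. For every $M$ there are a measurable map $T$ into $\{1,\dots,M\}$ and probability measures $Q_1,\dots,Q_M$ such that, for an absolute constant $C$,*
$$\max_y\ {\rm TV}\Big(P_y,\ \sum_iP_y(T=i)\,Q_i\Big)\le CK^{5/2}M^{-2/(K-1)}.$$

### 3.2 Estimating the regret of the calibrated classifier

For a function $V$, write
$$J_V(z,z')=\tfrac12V(z)+\tfrac12V(z')-V\big(\tfrac{z+z'}2\big).$$

**Definition 3.3 (Regret estimator).** Fix $L\ge1$. For $j=0,\dots,L$, draw
$$n_j=\big\lceil 2^{L(K+2)/4-j-(L-j)/16}\big\rceil$$
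inputs and label each of them $2^j$ times. Let $Y_1,\dots,Y_{n_0}$ be the labels of level $0$. At level $j\ge1$, let $Z_{ji},Z'_{ji}\in\Delta$ be the class frequencies in the two halves of the labels of input $i$. Draw also $n=\lceil2^{L(K+2)/4}\rceil$ unlabeled inputs $X_i$. For $V=V_U$, set
$$\hat R_U=\frac1{n_0}\sum_iV(e_{Y_i})-\sum_{j=1}^L\frac1{n_j}\sum_iJ_V(Z_{ji},Z'_{ji})-\frac1n\sum_iV(f(X_i)).$$

The labels are collected once. Evaluating a new utility matrix then takes one pass over the stored vectors.

**Theorem 3.4 (Label complexity of the grouping regret, D and E).** *For every $K\ge3$ and all sufficiently small $\varepsilon$,*
$$c_K\,\varepsilon^{-(K+2)/2}\le N_K(\varepsilon)\le C_K\,\varepsilon^{-(K+2)/2}.$$
*The audit of Definition 3.3 attains the upper bound. It uses at most $26\cdot2^{L(K+2)/4}$ labels and has error at most $C_K2^{-L/2}$.*

**Tightness.** *The lower bound holds even if $f$ is constant, the audit chooses its inputs freely, and it is given the law of $X$ and the mean and covariance matrix of $f^\star(X)$.*

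In particular, knowing the grouping loss exactly does not reduce the worst-case order of the cost.

**Where the exponent comes from** A decision boundary has dimension $K-2$. A utility matrix can switch a kink on or off independently on about $\varepsilon^{-(K-2)/2}$ patches of that boundary, each of width $\sqrt\varepsilon$. Learning whether the posteriors in one patch spread by $\varepsilon$ across the boundary takes $\varepsilon^{-2}$ labels.

The upper bound shows that no configuration is harder. Two nearby frequency vectors have a large gap $J_V$ mainly in thin cells of the universal partition, and thin cells are few.

**Corollary 3.5 (Limited number of actions, D and E).** *Fix $K\ge3$. If the supremum in the error is restricted to matrices with at most $A\ge3$ actions, the label complexity is $\varepsilon^{-2}\min\{A,\varepsilon^{-(K-2)/2}\}$, up to factors polylogarithmic in $1/\varepsilon$.*

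**Without repeated labels** The first two terms of $\hat R_U$ estimate the oracle utility, whether or not $f$ is calibrated. Moreover, the labels of independent inputs from one region are repeated labels for that region. If one can sample within regions, the same budget therefore estimates the utility of $g_{\mathcal P}$ for all $U$, however many regions $\mathcal P$ has.

### 3.3 The regret before calibration cannot be audited

**Proposition 3.6 (Miscalibrated classifiers, E).** *Let $K\ge3$. For every audit with a finite label budget, there are a distribution and a classifier with zero grouping regret on which its error is at least $1/(256K)$.*

The utility of a calibrated classifier depends on the values of $V_U$. That of a miscalibrated classifier also depends on the slopes of $V_U$, which can single out arbitrarily many predictions.

## 4 Conclusion

For fixed $K$, not knowing the utilities changes the worst-case number of regions only by a constant factor. For $K\ge3$, it raises the number of labels needed to measure the regret from about $\varepsilon^{-2}$ to $\Theta(\varepsilon^{-(K+2)/2})$.

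The partition theorem is an existence result that uses the true posterior, and the audit assumes conditionally independent labels. The sharp dependence on $K$ and the case of unbounded utilities remain open.

# Appendix

## A Conventions and known results

Put $d=K-1$. Identify the affine hull of $\Delta$ isometrically with $\mathbb R^d$, with the barycenter at the origin. Then $\Delta$ lies in the closed unit ball $B$. On the ball of radius $\rho=1/(2K)$, all class probabilities are at least $\rho$. The symbol $\lesssim$ hides constants that depend only on $K$. A *tangent* of a convex function is a supporting affine function.

Let $\mathcal V$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. We pass between $\mathcal V$ and utilities as follows.

- For every $U$, the function $(V_U-V_U(0))/\sqrt K$ belongs to $\mathcal V$.
- Finitely many affine functions $\ell_a$ with $|\ell_a|\le4$ on $B$ define a matrix $U_{ay}=(\ell_a(e_y)+4)/8$, for which $V_U=(\max_a\ell_a+4)/8$. Every $V\in\mathcal V$ is a uniform limit on $B$ of such maxima $\max_a\ell_a$.

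We use six known results.

**(T1)** A real log-concave variable $T$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(T\ge0)\ge1/e$ (Lovász and Vempala, 2007). It also satisfies $|\mathbb ET^3|\le2$ (Bubeck and Eldan, 2015). Linear images of log-concave laws are log-concave.

**(T2)** Let $\Psi$ be smooth on $\mathbb R^d$ with positive definite Hessian, and put $\|v\|_z^2=v^\top\nabla^2\Psi(z)v$. Suppose $|\nabla^3\Psi(z)[v,v,v]|\le2\|v\|_z^3$ for all $z,v$. If $\|y-z\|_z\le s<1$, then $(1-s)\|v\|_z\le\|v\|_y\le\|v\|_z/(1-s)$ for all $v$ (Nesterov and Nemirovskii, 1994).

**(T3)** A class $\mathcal G$ *$t$-shatters* points $x_1,\dots,x_m$ if there are levels $b_j$ such that every $\sigma\in\{\pm1\}^m$ has some $g\in\mathcal G$ with $\sigma_j(g(x_j)-b_j)\ge t$ for all $j$. Let ${\rm fat}(t)$ be the largest such $m$. If all $|g|\le h$, the covering numbers in $L^2$ of any probability measure satisfy
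$$\log\mathcal N(t)\le C\,{\rm fat}(ct)\log(2h/t),\qquad0<t<h,$$
with absolute constants $c,C$ (Mendelson and Vershynin, 2003).

**(T4)** Suppose $0\in\mathcal G$ and the empirical $L^2$ covering numbers on $m$ points satisfy $\log\mathcal N(t)\le at^{-q}$ for all $t>0$, where $q>2$. For independent random signs $\sigma_j$,
$$\mathbb E\sup_g\Big|\sum_j\sigma_jg(x_j)\Big|\le C_q\,m\,(a/m)^{1/q}.$$
This is Dudley's entropy integral, truncated at $(a/m)^{1/q}$.

**(T5)** In the supremum norm on $B$, the class $\mathcal V$ has $\log\mathcal N(t)\lesssim t^{-d/2}$ (Bronshtein, 1976).

**(T6)** For a given map $T$, the infimum over $(Q_i)$ of the left side in Corollary 3.2 equals the supremum of the loss in Bayes utility from observing $T(X)$ instead of $X$. The supremum is over all priors and all utility matrices (Le Cam, 1964).

## B A geometry adapted to the distribution

### B.1 Local measures and local norms

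Fix $0<\lambda\le1/(2d)$ and $F\in\mathcal V$. Put $W(x)=F(x)+|x|^2/2$ and
$$\Lambda(\theta)=\log\int_{\mathbb R^d}e^{\theta\cdot x-W(x)/\lambda}\,dx .$$
The log-concave law with density proportional to the integrand has mean $\nabla\Lambda(\theta)$ and covariance $\nabla^2\Lambda(\theta)\succ0$. Integration by parts gives $\lambda\theta=\mathbb E\nabla W=\nabla\Lambda(\theta)+\mathbb E\nabla F$. Hence $|\nabla\Lambda(\theta)-\lambda\theta|\le1$.

Thus $\Lambda$ is strictly convex and superlinear, and $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^d$. Its inverse is $\nabla\Psi$, where $\Psi$ is the convex conjugate of $\Lambda$. We have
$$|\lambda\nabla\Psi(z)-z|\le1.\tag{1}$$

Let $\mu_z$ be the law with $\theta=\nabla\Psi(z)$. It has mean $z$. Define
$$H(z)=\nabla^2\Psi(z)={\rm Cov}(\mu_z)^{-1},\qquad\|v\|_z^2=v^\top H(z)v,$$
$$\Gamma_V(z)=\int V\,d\mu_z-V(z).$$

**Lemma B.1.** *For all $z\in\mathbb R^d$ and $V\in\mathcal V$:*

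1. *$\Gamma_F(z)\le d\lambda$, $\ 0\le\Gamma_V(z)\le1$, and $|v|\le\|v\|_z$ for all $v$.*
2. *The norm comparison in (T2) holds.*
3. *If $\ell$ is a tangent of $V$ at $z$ and $\|y-z\|_z\le1/9$, then $V(y)-\ell(y)\le4\Gamma_V(z)$.*

*Proof.* (1) Let $\varphi(x)=W(x)/\lambda-\theta\cdot x$, with $\theta=\nabla\Psi(z)$. Convexity and integration by parts give
$$\int(\varphi(x)-\varphi(z))\,d\mu_z\le\int\nabla\varphi(x)\cdot(x-z)\,d\mu_z=d.$$
Since $\mu_z$ has mean $z$, this reads $\Gamma_F(z)+\frac12{\rm tr\,Cov}(\mu_z)\le d\lambda$. Both terms are nonnegative, so ${\rm tr\,Cov}(\mu_z)\le1$. The other claims follow, using $0\le\Gamma_V(z)\le\int|x-z|\,d\mu_z$.

(2) Put $u=H(z)v$. Differentiating $\nabla^2\Psi=(\nabla^2\Lambda\circ\nabla\Psi)^{-1}$ gives $\nabla^3\Psi(z)[v,v,v]=-\nabla^3\Lambda(\theta)[u,u,u]$. Up to sign, this is the third central moment of $u\cdot x$ under $\mu_z$. The variance of $u\cdot x$ is $\|v\|_z^2$. So (T1) gives the hypothesis of (T2).

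(3) The function $G=V-\ell$ is convex and nonnegative, and $\int G\,d\mu_z=\Gamma_V(z)$. Assume $G(y)>0$ and take a subgradient $g$ of $G$ at $y$. It is nonzero because $G(z)=0$. We have $G\ge G(y)$ on the halfspace $\{x:g\cdot x\ge g\cdot y\}$. By Cauchy–Schwarz, $g\cdot(y-z)$ is at most $1/9$ of the standard deviation of $g\cdot x$. By (T1), the halfspace has mass at least $1/e-1/9>1/4$. ∎

### B.2 The least favorable convex function

**Lemma B.2.** *For every probability measure $\pi$ on $B$ and every $0<\lambda\le1/(2d)$, one can choose $F\in\mathcal V$ so that*
$$\int\Gamma_V\,d\pi\le d\lambda\qquad\text{for all }V\in\mathcal V.\tag{2}$$

*Proof.* Write $\Lambda_F,\Psi_F$ to show the dependence on $F$, and set
$$\Phi(F)=\int(\lambda\Psi_F-F)\,d\pi .$$
The set $\mathcal V$ is convex, and it is compact for locally uniform convergence. Since $|F(x)|\le|x|$, dominated convergence shows that $\Lambda_F(\theta)$ is jointly continuous in $(F,\theta)$. By (1), for $z\in B$,
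$$\Psi_F(z)=\max_{|\theta|\le2/\lambda}\{\theta\cdot z-\Lambda_F(\theta)\}.$$
Hence $\Phi$ is continuous and has a maximizer $F$.

Fix $V\in\mathcal V$ and put $F_s=F+s(V-F)$ for $s\in[0,1]$. The function $\Lambda_{F_s}(\theta)$ is smooth in $(s,\theta)$, with $s$-derivative $-\mathbb E[V-F]/\lambda$ under the corresponding law. The maximizing $\theta$ is smooth in $s$ by the implicit function theorem. Therefore
$$\frac{\partial}{\partial s}\big(\lambda\Psi_{F_s}(z)-F_s(z)\big)=\Gamma^s_V(z)-\Gamma^s_F(z),$$
where $\Gamma^s$ is built from $F_s$. This derivative lies in $[-1,1]$, so we may differentiate under the integral. Optimality at $s=0$ and Lemma B.1(1) give
$$\int\Gamma_V\,d\pi\le\int\Gamma_F\,d\pi\le d\lambda.\qquad∎$$

### B.3 Cells

Call a set *$h$-thin* if it contains a point $x$ at which $H(x)$ has an eigenvalue at least $1/(25h^2)$.

**Lemma B.3.** *For every $F\in\mathcal V$ and $0<\lambda\le1/(2d)$, there is a Borel partition of $B$ with the following properties.*

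1. *It has at most $(10^5/\lambda)^{d/2}$ cells.*
2. *For every $h>0$, the number of $h$-thin cells is $\lesssim h\lambda^{-(d+1)/2}$.*
3. *Let $z$ lie in a cell, and let $\ell$ be a tangent of $V\in\mathcal V$ at a point of the closed convex hull of that cell. Then $0\le V(z)-\ell(z)\le4\Gamma_V(z)$.*

*Proof.* Put $r=1/120$ and $E(z,s)=\{y:\|y-z\|_z\le s\}$.

**Counting disjoint ellipsoids.** Consider $k$ disjoint ellipsoids $E(z_i,r)$ with centers in $B$. Their union $\Omega$ lies in $2B$. By (T2),
$$\int_{E(z_i,r)}\sqrt{\det H}\ge(r(1-r))^d\,{\rm vol}(B).$$
By change of variables and (1),
$$\int_{2B}\det H={\rm vol}(\nabla\Psi(2B))\le(3/\lambda)^d\,{\rm vol}(B).$$
Cauchy–Schwarz on $\Omega$ now gives
$$k\le(r(1-r))^{-d}\,(3/\lambda)^{d/2}\,\big({\rm vol}(\Omega)/{\rm vol}(B)\big)^{1/2}.\tag{3}$$
Since ${\rm vol}(\Omega)\le2^d{\rm vol}(B)$, we get $k\le(10^5/\lambda)^{d/2}$.

**Construction.** Take a maximal disjoint family. For $z\in B$, the ellipsoid $E(z,r)$ meets some $E(z_i,r)$. Comparing norms through a common point gives $\|z-z_i\|_{z_i}\le r+r/(1-r)^2\le3r$. Assign $z$ to the first $i$ with $z\in E(z_i,3r)$. This proves (1).

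**Thin cells.** If cell $i$ is $h$-thin, then by (T2), throughout $E(z_i,r)$,
$${\rm tr}\,H\ge\frac{(1-3r)^2(1-r)^2}{25h^2}\ge\frac1{30h^2}.$$
The divergence theorem and (1) give $\int_{2B}{\rm tr}\,H\lesssim1/\lambda$. So the ellipsoids $E(z_i,r)$ of the thin cells have total volume $\lesssim h^2/\lambda$. Applying (3) to this subfamily proves (2).

**Approximation.** Let $z,c\in E(z_i,3r)$, let $\ell$ be a tangent at $c$, and put $y=2c-z$. Then $\|y-z\|_z\le12r/(1-3r)<1/9$. Since $\ell(z)+\ell(y)=2V(c)$ and $\ell\le V$,
$$V(z)-\ell(z)\le V(z)+V(y)-2V(c).$$
The right side is unchanged if we subtract from $V$ a tangent at $z$. The resulting function $G$ is nonnegative and vanishes at $z$. So the right side is at most $G(y)$, and $G(y)\le4\Gamma_V(z)$ by Lemma B.1(3). ∎

## C Universal partition

*Proof of Theorem 3.1.* Let $Z=f^\star(X)$ have law $\pi$, and put $\lambda=10^5M^{-2/d}$. It suffices to find $\mathcal P$ such that
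$$\mathbb EV(Z)-\mathbb EV(g_{\mathcal P}(X))\le4d\lambda\qquad\text{for all }V\in\mathcal V.$$
If $\lambda>1/(2d)$, one region is enough, since the left side is then at most $\mathbb E|Z-\mathbb EZ|\le1$.

Otherwise, take $F$ from Lemma B.2 and partition $\mathcal X$ according to the cell of Lemma B.3 that contains $Z$. There are at most $M$ regions. Let $c_i$ be the conditional mean of $Z$ in cell $i$, and let $\ell_i$ be a tangent of $V$ at $c_i$. Then
$$\mathbb EV(Z)-\mathbb EV(g_{\mathcal P}(X))=\sum_i\mathbb E\big[(V-\ell_i)(Z)\,\mathbf 1_{Z\in\text{cell }i}\big]\le4\int\Gamma_V\,d\pi\le4d\lambda .$$

**Tightness.** Let $Z$ be uniform on $\Delta$, and take $V\in\mathcal V$ equal to $|z|^2/2$ on $B$. Any partition with region means $c_i$ loses at least $\frac12\mathbb E\min_i|Z-c_i|^2$. This is $\gtrsim M^{-2/d}$, because $M$ balls of radius $c_KM^{-1/d}$ cover at most half of $\Delta$ when $c_K$ is small. A sufficiently close uniform approximation of $V$ gives one matrix $U$ that works for all partitions.

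Among $M$ fixed bins, one contains points $z,z'$ at distance $\gtrsim M^{-1/d}$. Make these the two equally likely values of $Z$. Let $u$ be the unit vector along $z-z'$. The two-action value function $x\mapsto|u\cdot(x-\frac{z+z'}2)|$ loses $|z-z'|/2$. ∎

*Proof of Corollary 3.2.* Let $Y$ be uniform and let $X$ have law $P_y$ given $Y=y$. Let $T$ be the region index from Theorem 3.1. The Bayes utility for a prior $w$ and a matrix $U$ is $K$ times the Bayes utility for the uniform prior and the matrix $(w_yU_{ay})$. This holds whether $X$ or $T(X)$ is observed. Apply Theorem 3.1 and (T6). ∎

## D Upper bounds on the number of labels

### D.1 Gaps on short segments

**Lemma D.1.** *On pairs $(z,z')\in B^2$ with $|z-z'|\le h$, the class $\{J_V:V\in\mathcal V\}$ satisfies $0\le J_V\le h/2$ and*
$${\rm fat}(t)\lesssim h\,t^{-(d+1)/2}.$$

*Proof.* The range follows from convexity and the Lipschitz bound. Suppose $m\ge1$ pairs $(z_j,z_j')$ are $t$-shattered. Since $J_V\le1$ on $B^2$, we have $t\le1/2$.

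Let $y_j$ be the midpoint of pair $j$, and put $v_j=z_j-y_j$. Let $\pi$ give masses $\frac1{4m},\frac1{4m},\frac1{2m}$ to $z_j,z_j',y_j$. Apply Lemmas B.2 and B.3 with $\lambda=t/(16d)$.

Call pair $j$ *short* if $\|v_j\|_{y_j}\le1/9$, and *long* otherwise.

- For a short pair, subtracting a tangent at $y_j$ and using Lemma B.1(3) gives $J_V(z_j,z_j')\le4\Gamma_V(y_j)$.
- For a long pair, (T2) gives $\|v_j\|_x>1/10$ at each $x\in\{z_j,z_j',y_j\}$. Since $|v_j|\le h/2$, all three points lie in $h$-thin cells.

Let $S\subset\mathbb R^m$ consist of the vectors that vanish on short pairs and equal $J_a(z_j,z_j')$ on long pairs, for some function $a$ that is affine on each thin cell. This is a linear space. By Lemma B.3(2), its dimension $k$ is $\lesssim ht^{-(d+1)/2}$.

Given $V$, choose $a$ on each thin cell to be a tangent of $V$ at a point of that cell. By Lemma B.3(3) and (2), the $\ell^1$ distance from the vector $(J_V(z_j,z_j'))_j$ to $S$ is at most
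$$\sum_j\big(2\Gamma_V(z_j)+2\Gamma_V(z_j')+4\Gamma_V(y_j)\big)=8m\int\Gamma_V\,d\pi\le\frac{mt}2.\tag{4}$$

If $k\ge m$ we are done. Otherwise, an extreme point $w$ of $S^\perp\cap[-1,1]^m$ has at least $m-k$ coordinates of absolute value $1$. Choose signs $\sigma_j$ with $\sigma_jw_j=|w_j|$. Let $J^+,J^-\in\mathbb R^m$ be the vectors of gaps that realize the patterns $\sigma$ and $-\sigma$. Shattering gives the first inequality below, and (4) gives the second:
$$2t(m-k)\le\langle w,J^+-J^-\rangle\le mt .$$
Hence $m\le2k$. ∎

### D.2 Error of the estimator

*Proof of the upper bound in Theorem 3.4.* Put
$$q=\frac{d+1}2+\frac34=\frac{K+2}2-\frac14 .$$
Since $K\ge3$, we have $q\ge9/4$.

**Pairs of bounded length.** For $t<h$ we have $\log(2h/t)\lesssim(h/t)^{3/4}$. Lemma D.1 and (T3) therefore give $\log\mathcal N(t)\lesssim h^{7/4}t^{-q}$ on pairs of length at most $h$. For $t\ge h$, the covering number is $1$. By (T4), any $m$ such pairs satisfy
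$$\mathbb E_\sigma\sup_{V\in\mathcal V}\Big|\sum_{i=1}^m\sigma_iJ_V(z_i,z_i')\Big|\lesssim m^{1-1/q}h^{7/(4q)}.\tag{5}$$

**One level.** Put $h_j=2^{-j/2}$. Given the input, the two halves are independent with the same mean, so $\mathbb E|Z_{ji}-Z'_{ji}|^2\le4h_j^2$.

Sort the pairs of level $j$ into shells. Shell $0$ contains the lengths at most $h_j$, and shell $s\ge1$ contains the lengths in $(2^{s-1}h_j,2^sh_j]$. By Markov's inequality, shell $s$ contains at most $16\cdot4^{-s}n_j$ pairs in expectation.

Symmetrize, apply (5) to each shell conditionally on the data, and use the concavity of $m\mapsto m^{1-1/q}$. This gives
$$\mathbb E\sup_{V\in\mathcal V}\Big|\frac1{n_j}\sum_iJ_V(Z_{ji},Z'_{ji})-\mathbb EJ_V(Z_{j1},Z'_{j1})\Big|\lesssim\Big(\frac{h_j^{7/4}}{n_j}\Big)^{1/q}\sum_{s\ge0}2^{s(15/(4q)-2)}.$$
The series converges because $q\ge9/4$. By definition,
$$n_j\ge h_j^2\,h_L^{-q-1/4}\,(h_L/h_j)^{1/8}.$$
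So the error of level $j$ is $\lesssim h_L(h_L/h_j)^{1/(8q)}$. The sum of these errors over $j$ is $\lesssim h_L$.

**The other two averages.** The error of level $0$ is at most the $\ell^1$ error of the class frequencies. Its expectation is at most $\sqrt{K/n_0}\lesssim h_L$. For the unlabeled average, symmetrization, (T5) and (T4) with exponent $(K+2)/2$ give an error $\lesssim n^{-2/(K+2)}\le h_L$.

**Bias.** Let $\bar Z_j$ be the frequency vector of $2^j$ labels of a random input. Then
$$\mathbb EJ_V(Z_{j1},Z'_{j1})=\mathbb EV(\bar Z_{j-1})-\mathbb EV(\bar Z_j).$$
The estimator therefore has expectation $\mathbb EV(\bar Z_L)-\mathbb EV(f(X))$. For calibrated $f$, the target is $\mathbb EV(f^\star(X))-\mathbb EV(f(X))$. The difference is at most $\mathbb E|\bar Z_L-f^\star(X)|\le h_L$.

Additive constants in $V$ cancel, so passing from $\mathcal V$ to utilities multiplies the error by at most $\sqrt K$.

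**Budget.** The number of labels is
$$\sum_{j=0}^L2^jn_j\le\frac{2^{L(K+2)/4}}{1-2^{-1/16}}+2^{L+1}\le26\cdot2^{L(K+2)/4}.$$
Take the smallest $L$ with $C_K2^{-L/2}\le\varepsilon$. ∎

*Proof of the upper bound in Corollary 3.5.* By Theorem 3.4, we may assume $A\le\varepsilon^{-(K-2)/2}$. Whether $J_{V_U}(z,z')>b$ is determined by the signs of $O(A^3)$ affine functions of the $KA$ entries of $U$. On $m$ pairs there are thus at most $(CmA^3)^{KA}$ patterns. Hence ${\rm fat}(t)\lesssim A\log A$ at every scale.

By (T3) and Dudley's integral, the right side of (5) can be replaced by $h\sqrt{mA\log A}$. Each level has $O(L)$ possible shells, so its error is $\lesssim Lh_j\sqrt{A\log A/n_j}$. Take $n_j=\lceil L^42^{L-j}A\log A\rceil$ and keep the unlabeled sample unchanged. The total error is $\lesssim2^{-L/2}$, and the number of labels is $\lesssim L^52^LA\log A$. ∎

## E Lower bounds on the number of labels

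Write $d_H$ for the Hamming distance and ${\rm err}=\sup_U|\hat R_U-R_U(f)|$.

*Proof of the lower bounds in Theorem 3.4 and Corollary 3.5.* Put $h=200\varepsilon$, with $\varepsilon$ small enough that $h\le\rho/2$. Write the points of $\mathbb R^d$ as $(x,s)\in\mathbb R^{d-1}\times\mathbb R$. Choose $2m$ points $x_{k,b}$, for $1\le k\le m$ and $b\in\{0,1\}$, with norms at most $\rho/2$ and mutual distances at least $\sqrt h$. This is possible for any $m\le c_Kh^{-(K-2)/2}$.

**Distributions.** Let $X=(k,b,\xi)$ be uniform on $\{1,\dots,m\}\times\{0,1\}\times\{\pm1\}$. For $\omega\in\{0,1\}^m$, set
$$f^\star_\omega(k,b,\xi)=\big(x_{k,b},\ \xi h\,\mathbf 1_{b=\omega_k}\big).$$
The mean and covariance of $f^\star_\omega(X)$ do not depend on $\omega$. Let $f$ be constant and equal to this mean. It is calibrated for every $\omega$.

**Utilities.** For $\tau\in\{0,1\}^m$, set
$$V_\tau(x,s)=\max_{k,b}\big\{2x_{k,b}\cdot x-|x_{k,b}|^2+|s|\,\mathbf 1_{b=\tau_k}\big\}.$$
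This is a maximum of $3m$ affine functions bounded by $4$ on $B$. Let $U_\tau$ be the associated matrix. The separation of the points gives
$$V_\tau(x_{k,b},s)=|x_{k,b}|^2+|s|\,\mathbf 1_{b=\tau_k}\qquad\text{for }|s|\le h.$$
The last coordinate of $f$ is $0$, so $V_\tau(f)$ does not depend on $\tau$. Hence, under $\omega$,
$$R_{U_\tau}(f)=R_0-\frac{h}{16m}\,d_H(\tau,\omega),$$
where $R_0$ depends on neither $\tau$ nor $\omega$. If $\hat\omega$ maximizes $\tau\mapsto\hat R_{U_\tau}$, then
$${\rm err}\ge\frac{h}{32m}\,d_H(\hat\omega,\omega).\tag{6}$$

**Information.** Consider an audit with budget $N$, and let $\mathbb P_\omega$ be the law of its transcript. Let $N^{(k)}$ count its requests at inputs with first coordinate $k$, and let $\omega^k$ be $\omega$ with bit $k$ flipped.

This flip affects only those requests. It moves each of their label distributions by Euclidean distance $h$. All class probabilities are at least $1/(2K)$, so each request contributes Kullback–Leibler divergence at most $2Kh^2$. By the chain rule,
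$${\rm KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^k})\le2Kh^2\,\mathbb E_\omega N^{(k)}.$$
By Pinsker's and Jensen's inequalities, the average of ${\rm TV}(\mathbb P_\omega,\mathbb P_{\omega^k})$ over $\omega$ and $k$ is at most $\sqrt{Kh^2N/m}$.

Suppose $N\le m/(4Kh^2)$, so that this average is at most $1/2$. A test between two equally likely laws errs with probability at least $(1-{\rm TV})/2$. For uniform $\omega$, this gives $\mathbb E\,d_H(\hat\omega,\omega)\ge m/4$. By (6), some $\omega$ has $\mathbb E\,{\rm err}\ge h/128>\varepsilon$.

Taking $m$ as large as possible proves the bound in Theorem 3.4. Requiring also $3m\le A$ proves the bound in Corollary 3.5. ∎

*Proof of Proposition 3.6.* Let $N\ge1$ be the budget and put $m=2N$. Since $d\ge2$, there are distinct unit vectors $u_1,\dots,u_m$ with positive pairwise inner products. Let $X$ be uniform on $\{1,\dots,m\}$. For $\omega\in\{\pm1\}^m$, set
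$$f(i)=\rho u_i,\qquad f^\star_\omega(i)=\omega_i\rho u_i .$$
The classifier is injective, so its grouping regret is zero.

Choose $\gamma\in(0,\rho)$ with $\rho\,u_i\cdot u_j<\rho-\gamma$ for all $i\ne j$. For $\tau\subset\{1,\dots,m\}$, let $U_\tau$ be the matrix associated with the affine functions $0$ and $\ell_i(z)=u_i\cdot z-\rho+\gamma$, $i\in\tau$.

At input $i$, the classifier takes action $i$ if $i\in\tau$, and the zero action otherwise. The oracle differs from it only when $i\in\tau$ and $\omega_i=-1$, where it takes the zero action. Therefore
$$R_{U_\tau}(f)=\frac{2\rho-\gamma}{8m}\,\#\{i\in\tau:\omega_i=-1\}.$$
For two vectors $\omega,\omega'$, these values differ by at least $\rho\,d_H(\omega,\omega')/(16m)$ for some $\tau$. Let $\hat\omega$ be the vector whose regrets are uniformly closest to the estimates. Then ${\rm err}\ge\rho\,d_H(\hat\omega,\omega)/(32m)$.

At least $m/2$ inputs receive no label. For uniform $\omega$, their signs remain uniform given the transcript, so $\mathbb E\,d_H(\hat\omega,\omega)\ge m/4$. Hence some $\omega$ has $\mathbb E\,{\rm err}\ge\rho/128=1/(256K)$. ∎
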